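\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsfonts,amsthm,amsmath}
\def\rf{\par\smallskip\noindent\hangindent\parindent}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\ta}{\tilde\alpha}

\begin{document}

\begin{center}
{\Large\textbf{When a preliminary F test lowers the minimum coverage
probability of a confidence interval in regression}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract}\end{center}

\noindent In a normal linear regression model, a confidence interval is wanted
for $\theta=a^T\beta$. A simpler model, with $\nu$ residual degrees of freedom,
is obtained by imposing $s$ linear restrictions. Before the interval $J$ based on
this simpler model is used, it is customary to check the restrictions by an F test
and to revert to the full model if they are rejected. We ask whether this safeguard
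gives a higher minimum coverage probability than using $J$ with no test at all.
The answer depends on a known number $\Delta$, where $1+\Delta^2/\nu$ is the ratio
of the variances of the unrestricted and restricted estimators of $\theta$.
Let the nominal coverage be $1-\alpha$, with $\alpha\le0.083$, and let $t$ be the
Student quantile used in $J$. We prove that the minimum coverage of $J$, over
arbitrarily large violations of the restrictions, is exactly $1-\alpha$ for
$\Delta\le1$, decreases to exactly $1/2$ at $\Delta=t$, and is $0$ for $\Delta>t$.
If $\Delta\le1$ then the F test lowers the minimum coverage, whatever its level.
If $\Delta>1$ then the test raises it at all levels above a stated value, and this
value is sharp as $\alpha\to0$. We also prove that, when the restrictions are false,
$J$ is less likely to cover $\theta$ when they are accepted than when they are
rejected. The results are illustrated with an analysis of covariance.

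\medskip
\noindent{\sl Keywords:} analysis of covariance, doubly noncentral t distribution,
naive confidence interval, pooled variance, preliminary F test.

\section*{1. Introduction}

Let $Y=X\beta+\varepsilon$, where $X$ is a known $n\times p$ matrix of rank $p<n$,
$\varepsilon\sim N(0,\sigma^2I_n)$, and $\beta$ and $\sigma^2$ are unknown. We want
a $1-\alpha$ confidence interval for $\theta=a^T\beta$. A restricted model is
obtained by setting the $s$-vector $\tau=C^T\beta-r$ to zero. Here $s\ge1$, the
quantities $a$, $C$ and $r$ are given, and the matrix $[\,a\ \ C\,]$ has rank $s+1$.
Let $I$ and $J$ be the usual $1-\alpha$ intervals for $\theta$ in the full and
restricted models. The {\sl naive} interval is $J$ if the F test of $H_0:\tau=0$
accepts, and $I$ otherwise.

Kabaila and Farchione (2010, 2012) give a formula for the coverage probability of
the naive interval. They show that, for given degrees of freedom and levels, its
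minimum depends only on the multiple correlation $\|b\|$ between the least squares
estimators of $\theta$ and $\tau$, and that this minimum can be very small. The naive
interval therefore compares badly with $I$. However, a statistician who tests for
parallelism in an analysis of covariance usually intends to use $J$, and regards
the test as a safeguard. This suggests a different comparison. {\sl Is the minimum
coverage with the F test higher than it would be if $J$ were used with no test?}

If $\sigma$ were known there would be little to discuss. The interval $J$ would
have fixed length and, unless $b=0$, a centre with unbounded bias, so that its
minimum coverage would be $0$. But $J$ uses the pooled estimator of $\sigma^2$,
and the departure from $H_0$ that moves its centre also increases its length.
For large departures the two effects are of the same order.

In Section 3 we determine exactly when the second effect compensates for the first.
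At the usual confidence levels, $J$ has coverage at least $1-\alpha$ for
{\sl every} $\tau$ if and only if
\[
\|b\|^2\le\frac{1}{n-p+s+1}.
\]
In this case $I$ and $J$ are both valid in the full model, and yet choosing between
them by an F test of any level gives an invalid interval. In all other cases a test
of sufficiently high level improves on $J$. We also find, for every design, the
leading term as $\alpha\to0$ of the largest non-coverage probability of the naive
interval, and we describe the coverage of $J$ conditional on the outcome of the test.

In Section 4 we return to the data set analysed by Kabaila and Farchione and find the
covariate values at which a test for parallelism can only lower the minimum coverage.
Related work is discussed in Section 5.

\section*{2. Description of the confidence intervals}

We largely follow the notation of Kabaila and Farchione (2010). Let $m=n-p$ and
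$\nu=m+s$, so that $\nu\ge2$. Let $\hat\Theta$ and $\hat\tau$ be the least squares
estimators of $\theta$ and $\tau$, and let $\hat\Sigma^2$ be the residual mean square,
all in the full model. Put
\[
v_{11}=a^T(X^TX)^{-1}a,\quad v_{21}=C^T(X^TX)^{-1}a,\quad V_{22}=C^T(X^TX)^{-1}C
\]
and $b=v_{11}^{-1/2}V_{22}^{-1/2}v_{21}$. The rank condition gives $0\le\|b\|<1$.
The restricted estimator $\Theta^*=\hat\Theta-v_{21}^TV_{22}^{-1}\hat\tau$ has
variance $\sigma^2v^*$, where $v^*=v_{11}(1-\|b\|^2)$. Let $t(d)$ be the
$1-\alpha/2$ quantile of the $t_d$ distribution, and write $t=t(\nu)$. Then
\[
I=\Big[\hat\Theta\pm t(m)\sqrt{v_{11}}\,\hat\Sigma\Big],\qquad
J=\Bigg[\Theta^*\pm t\sqrt{v^*}\,
\sqrt{\frac{m\hat\Sigma^2+\hat\tau^TV_{22}^{-1}\hat\tau}{\nu}}\,\Bigg].
\]
The test accepts $H_0$ when
$F=\hat\tau^TV_{22}^{-1}\hat\tau/(s\hat\Sigma^2)\le\ell$, where $0<\ell<\infty$.
Its level is denoted by $\ta$.

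Define $G=(\hat\Theta-\theta)/(\sigma\sqrt{v_{11}})$,
$H=V_{22}^{-1/2}\hat\tau/\sigma$, $W=\hat\Sigma/\sigma$ and
\[
Z=\frac{\Theta^*-\theta}{\sigma\sqrt{v^*}}=\frac{G-b^TH}{\sqrt{1-\|b\|^2}},
\qquad Q=\|H\|^2,\qquad S=mW^2+Q .
\]
Let $\gamma=V_{22}^{-1/2}\tau/\sigma$ and $\lambda=\|\gamma\|^2$. Then $Z$, $H$ and
$W$ are independent, $H\sim N(\gamma,I_s)$, $mW^2\sim\chi^2_m$, and $Z$ is normal
with mean $-b^T\gamma/\sqrt{1-\|b\|^2}$ and variance $1$. Thus $S$ has the noncentral
distribution $\chi^2_\nu(\lambda)$. Also
\begin{equation}\label{events}
\{\theta\in I\}=\{|G|\le t(m)W\},\quad
\{\theta\in J\}=\{Z^2\le t^2S/\nu\},\quad F=\frac{Q}{sW^2}.
\end{equation}

\section*{3. The minimum coverage with and without the test}

Define $\Delta\ge0$ by
\begin{equation}\label{Delta}
\Delta^2=\frac{\nu\|b\|^2}{1-\|b\|^2}=\nu\Big(\frac{v_{11}}{v^*}-1\Big).
\end{equation}
Let $\psi$ be the cosine of the angle between $b$ and $\gamma$, with $\psi=1$ if
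either vector is zero. Then $(EZ)^2=\Delta^2\psi^2\lambda/\nu$.
By a minimum coverage probability we always mean an infimum over $(\beta,\sigma)$.
For given $\nu$ and $\alpha$, the minimum coverage probability of $J$ is a function
of $\Delta$, which we denote by $M(\Delta)$. Some of our results need the condition
\begin{equation}\label{cond}
t^2\ge\frac{3\nu}{\nu+2}.
\end{equation}
This holds for every $\nu$ when $\alpha\le0.083$, because $t$ exceeds the
corresponding normal quantile, which then exceeds $\sqrt3$.

\begin{theorem}
Suppose that \eqref{cond} holds.
\begin{enumerate}
\item[(a)] If $\Delta\le1$ then $M(\Delta)=1-\alpha$. Moreover,
$P(\theta\in J)>1-\alpha$ for every $\tau\ne0$.
\item[(b)] On $[1,t]$ the function $M$ is continuous and strictly decreasing, and
$M(t)=1/2$.
\item[(c)] If $\Delta>t$ then $M(\Delta)=0$.
\end{enumerate}
Condition \eqref{cond} cannot be weakened: if it fails then $M(1)<1-\alpha$.
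\end{theorem}

\noindent This theorem is proved in Appendix A. The first threshold has a simple
meaning. The mean squared error of $\Theta^*$ is
$\sigma^2v^*(1+\Delta^2\psi^2\lambda/\nu)$, and the squared standard error used in
$J$ has expectation $\sigma^2v^*(1+\lambda/\nu)$. So $\Delta\le1$ says that the
second quantity is never less than the first. According to the theorem, this
comparison of second moments decides the exact validity of $J$, at every sample size.

Now let $M_F$ denote the minimum coverage probability of the naive interval.

\begin{theorem}
For every design and all $\alpha,\ta\in(0,1)$,
\[
1-\alpha-(1-\ta)\{1-M(\Delta)\}\ \le\ M_F\ <\ 1-\alpha .
\]
\end{theorem}

\noindent The proof is in Appendix B. The lower bound can be written as
$M_F-M(\Delta)\ge\ta\{1-M(\Delta)\}-\alpha$. Together with Theorem 1, this answers
the question posed in the introduction.

\begin{corollary}
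Suppose that \eqref{cond} holds. There is a level at which the preliminary F test
raises the minimum coverage above that of $J$ if and only if $\|b\|^2>1/(\nu+1)$,
that is, $\Delta>1$. More precisely:
\begin{enumerate}
\item[(a)] If $\Delta\le1$ then $1-(2-\ta)\alpha\le M_F<M(\Delta)=1-\alpha$ for
every $\ta$.
\item[(b)] If $\Delta>1$ then $\alpha/\{1-M(\Delta)\}<1$, and $M_F>M(\Delta)$
whenever $\ta>\alpha/\{1-M(\Delta)\}$.
\end{enumerate}
\end{corollary}

The next theorem, proved in Appendix C, shows that the lower bound in Theorem 2 is
sharp at high confidence levels for every design. With $Z_0\sim N(0,1)$, let
\[
L(\lambda)=e^{-\lambda/2}\,
\frac{E\big|Z_0+\Delta\sqrt{\lambda/\nu}\,\big|^\nu}{E|Z_0|^\nu},
\qquad K=\max_{\lambda\ge0}L(\lambda).
\]

\begin{theorem}
Fix the design and $\ta$. As $\alpha\to0$,
\[
\frac{1-M(\Delta)}{\alpha}\to K
\qquad\text{and}\qquad
\frac{1-M_F}{\alpha}\to1+(1-\ta)K .
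\]
Hence, for all sufficiently small $\alpha$, the test lowers the minimum coverage if
$\ta<1/K$ and raises it if $\ta>1/K$.
\end{theorem}

\noindent The break-even level $1/K$ is the limit of the level in Corollary 1(b).
When $\Delta\le1$, Theorems 1 and 3 give $K=1$. In this limit the test then multiplies
the largest non-coverage probability by $2-\ta$, so that a test at a conventional level
nearly doubles it.

The last theorem concerns what is learnt about $J$ from the outcome of the test.
Let $M_A$ be the infimum of $P(\theta\in J\mid F\le\ell)$ over $(\beta,\sigma)$, and let
\[
\omega=\frac{s\ell}{m+s\ell}\in(0,1).
\]

\begin{theorem}
\begin{enumerate}
\item[(a)] For every design, every $\alpha$ and every $\tau\ne0$, the probability
$P(\theta\in J\mid F=f)$ is strictly increasing in $f$. In particular,
\[
P(\theta\in J\mid F\le\ell)<P(\theta\in J)<P(\theta\in J\mid F>\ell).
\]
\item[(b)] Suppose that \eqref{cond} holds and that $m\ge2$. Then
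$M_A\ge M(\Delta/\sqrt\omega)$. Equality holds if $m=2$, if $\Delta\le\sqrt\omega$, or
if $\Delta\ge t\sqrt\omega$. Thus $M_A>1/2$, $M_A=1/2$ or $M_A=0$ according as
$\Delta$ is less than, equal to or greater than $t\sqrt\omega$.
\end{enumerate}
\end{theorem}

\noindent The proof is in Appendix D. The reason for (a) is that $F$ is independent of
the centre of $J$, but not of its length. The test accepts those samples in which
the departure from $H_0$ has failed to inflate the pooled variance, and it is this
inflation that protects $J$.

By (b), conditioning on acceptance moves the jump in the minimum coverage from
$\Delta=t$ down to $\Delta=t\sqrt\omega$. For example, if $s=1$, $m=20$ and
$\alpha=\ta=0.05$ then $t\sqrt\omega\approx0.879$. For $0.88\le\Delta\le1$ the interval
$J$ then has minimum coverage $0.95$, while its minimum coverage given that $H_0$ is
accepted is $0$. The latter value is approached as $\lambda\to\infty$, where
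acceptance is rare.

\section*{4. Application to an analysis of covariance}

Suppose that there are $s+1$ treatments and that the expected response to each is a
linear function of one covariate. The hypothesis $H_0$ is that these lines are parallel.
For treatment $i$, let $n_i$ be the number of units, $\bar x_i$ the mean of the covariate
and $T_i$ its corrected sum of squares. Let $T=\sum_iT_i$. Take $\theta$ to be the
difference between the expected responses to treatments $i$ and $j$ at the covariate
value $x^*$. Then
\[
v_{11}=\frac1{n_i}+\frac1{n_j}+\frac{(x^*-\bar x_i)^2}{T_i}+\frac{(x^*-\bar x_j)^2}{T_j},
\qquad
v^*=\frac1{n_i}+\frac1{n_j}+\frac{(\bar x_i-\bar x_j)^2}{T}.
\]
Let $x_0=(T_j\bar x_i+T_i\bar x_j)/(T_i+T_j)$. By \eqref{Delta}, for $d\ge0$ we have
$\Delta\le d$ if and only if
\begin{equation}\label{ancova}
\Big(\frac1{T_i}+\frac1{T_j}\Big)(x^*-x_0)^2
+\Big(\frac1{T_i+T_j}-\frac1T\Big)(\bar x_i-\bar x_j)^2\le\frac{d^2v^*}{\nu}.
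\end{equation}
The values of $x^*$ that satisfy this form an interval centred at $x_0$, which may be
empty. For two treatments observed at the same covariate values, with mean $\bar x$, the
condition $\Delta\le1$ becomes $|x^*-\bar x|\le\sqrt{T/\{n(n-3)\}}$. So the interval based
on parallel lines is valid for all pairs of slopes precisely when $x^*$ lies within this
distance, about one standard error, of the covariate mean.

We now use the data of Chin et al (1994) on weight gain and feed intake, as listed in
Table 1 of Kabaila and Farchione (2010). There are four treatments with three units each,
so that $m=4$, $s=3$ and $\nu=7$. The covariate means are $2551.58$, $2445.63$, $2603.53$
and $2480.23$, and the $T_i$ are $21110.5$, $2875.2$, $93219.4$ and $18906.9$. For
$\alpha=0.05$ we have $t=2.3646$. Table 1 is obtained from \eqref{ancova} with $d=1$
and $d=t$.

\begin{table}[ht]
\begin{center}
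\begin{tabular}{|c|c|c|}
\hline
treatments & $x^*$ for which $M=0.95$ & $x^*$ for which $M\ge1/2$\\
\hline
1, 2 & none             & 2435.1 to 2481.5\\
1, 3 & 2520.9 to 2601.5 & 2464.4 to 2658.0\\
1, 4 & 2503.6 to 2524.3 & 2445.3 to 2582.6\\
2, 3 & 2439.1 to 2461.6 & 2409.4 to 2491.4\\
2, 4 & 2439.0 to 2461.4 & 2415.1 to 2485.3\\
3, 4 & 2464.0 to 2538.1 & 2404.1 to 2598.0\\
\hline
\end{tabular}
\end{center}
\caption{The minimum coverage $M$ of the nominal $0.95$ interval based on parallel lines,
used with no test. Outside the range in the last column, $M=0$.}
\end{table}

At the overall covariate mean, $2520.2$, we have $\Delta<1$ for the pairs $(1,4)$ and
$(3,4)$. For these comparisons $J$ is valid however much the four slopes differ, and a
test for parallelism at level $0.05$ lowers the minimum coverage to a value in
$[0.9025,0.95)$. At the same covariate value, $M=0$ for all three comparisons that
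involve treatment 2. The comparison examined by Kabaila and Farchione also has $M=0$.

\section*{5. Discussion}

The closest earlier work known to us is that of Kabaila and Mainzer (2017). For $s=1$ they
express $P(\theta\in J)$ as a double integral and split the coverage deficit of the naive
interval into two parts. One is due to re-use of the data. The other,
$P(F\le\ell)\{1-\alpha-P(\theta\in J)\}$, is due to choosing the wrong model, and they find
numerically that it dominates when the minimum coverage is poor. Theorem 1 shows that, under
\eqref{cond}, this part is nonpositive at every parameter value if and only if $\Delta\le1$.
Kabaila and Leeb (2006) and Kabaila and Giri (2009) give upper bounds on the minimum coverage
of naive intervals, whereas Theorem 2 gives a lower bound. In the large-sample formula of
Kabaila and Kuveke (2017) the variance is in effect known. There $J$ has minimum coverage $0$
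for $b\ne0$ and covers independently of the test, so that the effects in Theorems 1 and 4
do not appear.

The idea that an enlarged standard error can offset a bias is old. Cochran (1977, Chapter 1)
tabulates the error probabilities of normal intervals based on a known mean squared error.
Senn (1989) calculates, for known variances, the size of an unadjusted test conditional on a
covariate imbalance, and Rogosa (1980) studies the analysis of covariance when the lines are
not parallel. Hosman et al (2010) and Cinelli and Hazlett (2020) use quantities closely
related to $\Delta$ and $\|b\|^2$ to describe how confidence limits would change if an omitted
variable were included. Theorem 1 concerns instead the exact coverage of the unchanged limits.

The region $\Delta\le1$ is small in terms of $\|b\|$, but it is on the scale of chance
imbalance in a randomized experiment. If the restricted model is the two-sample model and the
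full model adds $s$ covariates, then \eqref{Delta} shows that $\Delta^2$ is Hotelling's
two-sample statistic for these covariates. Two matters are left open. For fixed $\alpha$ the
condition on $\ta$ in Corollary 1(b) is only sufficient. For $m>2$ we have not found the
largest $\Delta$ for which $M_A=1-\alpha$; by Theorem 4 it lies between $\sqrt\omega$ and
$t\sqrt\omega$.

\section*{Appendix A: Proof of Theorem 1}

For $k,\eta\ge0$, let $U\sim\chi^2_1(k\eta)$ and $V\sim\chi^2_\nu(\nu\eta)$ be independent,
and define
\[
\Pi(k,\eta)=P(U\le t^2V/\nu).
\]
This function is continuous, satisfies $\Pi(k,0)=1-\alpha$, and is strictly decreasing in $k$
when $\eta>0$. By \eqref{events},
\begin{equation}\label{Mdef}
P(\theta\in J)=\Pi(\Delta^2\psi^2,\lambda/\nu),\qquad
M(\Delta)=\inf_{\eta\ge0}\Pi(\Delta^2,\eta).
\end{equation}
Let $k>0$ and $\eta\to\infty$. Then $\sqrt U-\sqrt{k\eta}$ and $\sqrt V-\sqrt{\nu\eta}$
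converge in distribution to independent $N(0,1)$ variables. The event $U\le t^2V/\nu$ is
\[
\big(\sqrt U-\sqrt{k\eta}\,\big)-\frac{t}{\sqrt\nu}\big(\sqrt V-\sqrt{\nu\eta}\,\big)
\le(t-\sqrt k\,)\sqrt\eta .
\]
Hence
\begin{equation}\label{limit}
\lim_{\eta\to\infty}\Pi(k,\eta)=
\begin{cases}1&\text{if }0<k<t^2\\ 1/2&\text{if }k=t^2\\ 0&\text{if }k>t^2.\end{cases}
\end{equation}
The same limits hold if $V$ is replaced by a $\chi^2_d(\nu\eta)$ variable for any fixed $d$.
The rest of the proof has three parts.

\medskip
\noindent{\bf Part 1: the derivative of $\Pi$}

\smallskip
\noindent Let $p_d(v;\mu)$ be the $\chi^2_d(\mu)$ density. Its Poisson mixture
representation gives
\[
p_d(v;\mu)=e^{-\mu/2}p_d(v;0)\Lambda_d(\mu v),\qquad
\Lambda_d(z)=\sum_{j=0}^\infty\frac{\Gamma(d/2)\,z^j}{4^j\,j!\,\Gamma(d/2+j)},
\]
and also $\partial P(\chi^2_d(\mu)\le v)/\partial\mu=-p_{d+2}(v;\mu)$. For $y\ge0$ define
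\[
h_d(y)=\frac{\Lambda_{d+2}(d^2y)}{\Lambda_d(d^2y)} .
\]
This function is smooth and takes values in $(0,1]$, and $h_1(y)=\tanh(\sqrt y)/\sqrt y$.
Since $p_{d+2}(v;0)=(v/d)p_d(v;0)$,
\begin{equation}\label{shift}
p_{d+2}(v;\mu)=\frac vd\,h_d\Big(\frac{\mu v}{d^2}\Big)\,p_d(v;\mu).
\end{equation}
Put $c=t^2/\nu$. The partial derivatives of $P(U\le cV)$ with respect to the noncentrality
parameters of $U$ and $V$ are, respectively,
\[
-\int_0^\infty p_3(cv;k\eta)\,p_\nu(v;\nu\eta)\,dv
\quad\text{and}\quad
c\int_0^\infty p_1(cv;k\eta)\,p_{\nu+2}(v;\nu\eta)\,dv .
\]
Differentiation under the integral sign is justified because $p_3$ and $p_{\nu+2}$ are
uniformly bounded. By the chain rule and \eqref{shift}, with $y=\eta v/\nu$,
\begin{equation}\label{deriv}
\frac{\partial\Pi}{\partial\eta}(k,\eta)=
\int_0^\infty\big\{h_\nu(y)-k\,h_1(kt^2y)\big\}\,
cv\,p_1(cv;k\eta)\,p_\nu(v;\nu\eta)\,dv .
\end{equation}

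\medskip
\noindent{\bf Part 2: comparison of $h_\nu$ with $h_1$}

\smallskip
\noindent The function $h_d$ is a rescaled ratio of modified Bessel functions. The use of a
Riccati equation to bound such ratios is a standard technique; see Amos (1974) and
Segura (2011).

\begin{lemma}
For $\nu\ge2$ and $y>0$,
$\ h_1\big(3\nu y/(\nu+2)\big)<h_\nu(y)<h_1(y)$.
\end{lemma}

\begin{proof}
We use the following fact repeatedly. A differentiable function on $(0,\infty)$ that is
positive near $0$, and has a positive derivative at each of its zeros, is positive
throughout. (At a first zero its derivative could not be positive.)

The series for $\Lambda_d$ gives $\Lambda_{d+2}=2d\Lambda_d'$ and
$4z\Lambda_d''+2d\Lambda_d'=\Lambda_d$. It follows that
\begin{equation}\label{ric}
2yh_d'=d\,(1-h_d-yh_d^2),\qquad h_d(y)=1-\frac{d}{d+2}\,y+O(y^2).
\end{equation}
Let $A=h_1+yh_1^2-1=2y/3+O(y^2)$. At a zero of $A$ we have $h_1'=0$, so that $A'=h_1^2>0$.
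Hence $A>0$, and in particular $h_1$ is strictly decreasing. The function $h_1-h_\nu$ is
positive near $0$, because $\nu/(\nu+2)>1/3$. At any of its zeros, \eqref{ric} gives
$2y(h_1-h_\nu)'=(\nu-1)A>0$. This proves the upper bound.

For the lower bound, put $u_d(w)=h_d((d+2)w/d)$. Then \eqref{ric} becomes
\begin{equation}\label{ric2}
2wu_d'=d\,(1-u_d-wu_d^2)-2wu_d^2,
\end{equation}
and comparison of coefficients gives
\[
u_d(w)=1-w+\frac{2(d+2)}{d+4}\,w^2+O(w^3).
\]
Let $D=1-u_1-wu_1^2=4w^2/5+O(w^3)$. At a zero of $D$, \eqref{ric2} gives $u_1'=-u_1^2$, so
that $D'=-u_1'(1+2wu_1)-u_1^2=2wu_1^3>0$. Hence $D>0$. The function $u_\nu-u_1$ is positive
near $0$, because $(d+2)/(d+4)$ increases with $d$. At any of its zeros, \eqref{ric2} gives
$2w(u_\nu-u_1)'=(\nu-1)D>0$. Thus $u_1<u_\nu$. Now set $w=\nu y/(\nu+2)$.
\end{proof}

\noindent{\bf Part 3: completion of the proof}

\smallskip
\noindent By \eqref{cond} and Lemma 1, $h_1(t^2y)\le h_1(3\nu y/(\nu+2))<h_\nu(y)$ for $y>0$.
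So \eqref{deriv} shows that $\Pi(1,\eta)$ is strictly increasing in $\eta$. For $k\le1$ and
$\eta>0$ we therefore have $\Pi(k,\eta)\ge\Pi(1,\eta)>1-\alpha$. This proves (a). Part (c)
follows from \eqref{limit}.

For (b), note that $t>1$ by \eqref{cond}. For $k=t^2$ and $y>0$,
\[
k\,h_1(kt^2y)=\frac{\tanh(t^2\sqrt y)}{\sqrt y}>h_1(y)>h_\nu(y).
\]
So $\Pi(t^2,\eta)$ is strictly decreasing in $\eta$, and $M(t)=1/2$ by \eqref{limit}.

Now let $1<k<t^2$. At $\eta=0$ the term in braces in \eqref{deriv} is $1-k<0$, and
$\Pi(k,\eta)\to1$ as $\eta\to\infty$. The infimum over $\eta$ is therefore less than
$1-\alpha$ and is attained at some $\eta>0$. As $\Pi$ is strictly decreasing in $k$ at this
$\eta$, the function $M$ is strictly decreasing on $[1,t]$.

If $1<k_1<t^2$ then there is an $\eta_1$ such that $\Pi(k,\eta)\ge\Pi(k_1,\eta)>1-\alpha$ for
all $k\le k_1$ and $\eta\ge\eta_1$. For these $k$ the infimum may be taken over $[0,\eta_1]$,
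and so $M$ is continuous on $[1,t)$. Being an infimum of continuous functions, $M$ is upper
semicontinuous. Since $M\ge M(t)$ on $[1,t]$, it is also continuous from the left at $t$.

Finally, suppose that \eqref{cond} fails. By \eqref{ric} and the boundedness of $h_d$,
\[
h_\nu(y)-h_1(t^2y)=\Big(\frac{t^2}{3}-\frac{\nu}{\nu+2}\Big)y+O(y^2)
\]
uniformly in $y\ge0$. By \eqref{deriv} and dominated convergence,
$\eta^{-1}\,\partial\Pi(1,\eta)/\partial\eta$ has a negative limit as $\eta\to0$. Hence
$M(1)<1-\alpha$. \qed

\section*{Appendix B: Proof of Theorem 2}

\noindent{\bf Part 1: the lower bound}

\smallskip
\noindent The joint distribution of $(Z,W,Q)$ can be represented as follows. Let $N$ be
Poisson with mean $\lambda/2$, let $Q\sim\chi^2_{s+2j}$ given $N=j$, and let $(N,Q)$, $Z$ and
$W$ be independent. Put $B=Q/S=sF/(m+sF)$, so that $\{F\le\ell\}=\{B\le\omega\}$. Given
$N=j$, the variables $Z$, $S$ and $B$ are independent, with $S\sim\chi^2_{\nu+2j}$ and
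$B\sim\mathrm{Beta}(s/2+j,m/2)$. Define
\[
\pi_j=P(Z^2\le t^2S/\nu\mid N=j),\qquad a_j=P(B\le\omega\mid N=j).
\]
Then $\pi_j$ is strictly increasing in $j$, and $a_j\le a_0=1-\ta$. Therefore
\[
P(\theta\notin J,F\le\ell)=E\{a_N(1-\pi_N)\}\le(1-\ta)P(\theta\notin J)
\le(1-\ta)\{1-M(\Delta)\}.
\]
Adding $P(\theta\notin I,F>\ell)\le\alpha$ gives the lower bound.

\medskip
\noindent{\bf Part 2: the upper bound}

\smallskip
\noindent Let $\tau=0$. Then $N=0$, so that $P(\theta\in J,F\le\ell)=(1-\alpha)(1-\ta)$.
The coverage probability of the naive interval is thus
\[
(1-\alpha)+(1-\alpha)(1-\ta)-P(\theta\in I,F\le\ell).
\]
We bound the last term by an argument of the kind used by \v{S}id\'ak (1967). We have
$G=\sqrt Q\,b^T(H/\|H\|)+\sqrt{1-\|b\|^2}\,Z$, where $Q$, $H/\|H\|$ and $Z\sim N(0,1)$ are
independent. So, for fixed $w$, the probability $P(|G|\le t(m)w\mid Q=q)$ is nonincreasing in
$q$. By Chebyshev's inequality for monotone functions,
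\[
P(\theta\in I,F\le\ell\mid W=w)\ge P(|G|\le t(m)w)\,P(Q\le s\ell w^2).
\]
Both factors on the right are strictly increasing in $w$. Applying Chebyshev's inequality
again, now to $W$, gives $P(\theta\in I,F\le\ell)>(1-\alpha)(1-\ta)$. Hence $M_F<1-\alpha$.
\qed

\section*{Appendix C: Proof of Theorem 3}

Let $\gamma$ be $\sqrt\lambda$ times a fixed unit vector, chosen so that $\psi=1$. By
\eqref{Mdef}, these values of $\gamma$ suffice for finding $M(\Delta)$. We may write
$|Z|=|Z_0+\Delta\sqrt{\lambda/\nu}\,|$ and $S=\|\Xi\|^2$, where $\Xi\sim N(\xi,I_\nu)$ is
independent of $Z_0$, its first $s$ components form $H$, and $\xi=(\gamma^T,0)^T$. The event
$F\le\ell$ says that $\Xi$ lies in a certain cone. By spherical symmetry at $\gamma=0$, this
cone occupies a fraction $1-\ta$ of the volume of the unit ball.

Put $\delta=\sqrt\nu/t$, which tends to $0$ with $\alpha$. Then
$\{\theta\notin J\}=\{\|\Xi\|<\delta|Z|\}$. For any measurable cone $\mathcal C$, the
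substitution $\Xi=\delta|Z|u$ gives
\begin{multline}\label{cone}
(2\pi)^{\nu/2}\delta^{-\nu}P(\theta\notin J,\ \Xi\in\mathcal C)\\
=\int_{u\in\mathcal C,\ \|u\|<1}
E\Big[|Z|^\nu\exp\Big(-\frac\lambda2+\delta|Z|u^T\xi
-\frac{\delta^2Z^2\|u\|^2}{2}\Big)\Big]du .
\end{multline}
Choose $\delta_0>0$ with $\delta_0\Delta/\sqrt\nu+\delta_0^2\le1/4$. For
$\delta\le\delta_0$ and $\|u\|<1$,
\[
\delta|Z|u^T\xi\le\frac{\delta\Delta\lambda}{\sqrt\nu}+\delta\sqrt\lambda\,|Z_0|
\le\frac\lambda4+\frac{Z_0^2}{4}.
\]
The quantity in square brackets in \eqref{cone} is therefore at most
\[
e^{-\lambda/4}\big(|Z_0|+\Delta\sqrt{\lambda/\nu}\,\big)^\nu e^{Z_0^2/4},
\]
which has expectation $O\{(1+\lambda)^{\nu/2}e^{-\lambda/4}\}$. It follows that the right-hand
side of \eqref{cone} is continuous in $(\delta,\lambda)$ on $[0,\delta_0]\times[0,\infty)$, and
tends to $0$ as $\lambda\to\infty$ uniformly in $\delta$. So, as $\delta\to0$, it converges
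uniformly in $\lambda$ to $e^{-\lambda/2}E|Z|^\nu$ times the volume of the region of
integration. When $\lambda=0$ and $\mathcal C=\mathbb R^\nu$, the probability on the left of
\eqref{cone} is $\alpha$. Taking ratios, we find that
\begin{equation}\label{ratios}
\frac{P(\theta\notin J)}{\alpha}\to L(\lambda),\qquad
\frac{P(\theta\notin J,F\le\ell)}{\alpha}\to(1-\ta)L(\lambda),
\end{equation}
uniformly in $\lambda$. Hence $\{1-M(\Delta)\}/\alpha\to K$. By Theorem 2,
$\limsup(1-M_F)/\alpha\le1+(1-\ta)K$.

For the reverse inequality, fix $\lambda$ with $L(\lambda)=K$. There is a constant $c_m>0$
such that $P(W<w)\le c_mw^m$ for all $w>0$ and $P(W<w)\sim c_mw^m$ as $w\to0$. Since $W$ is
independent of $(G,Q)$, dominated convergence gives
\[
\alpha=P\big(W<|G|/t(m)\big)\sim c_m\,t(m)^{-m}E|G|^m .
\]
If $\theta\notin I$ and $F\le\ell$ then $W<|G|/t(m)$ and $Q\le s\ell G^2/t(m)^2$. As $Q>0$
almost surely,
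\[
P(\theta\notin I,F\le\ell)\le c_m\,t(m)^{-m}
E\Big[|G|^m\,\mathbf 1\big\{Q\le s\ell G^2/t(m)^2\big\}\Big]=o(\alpha).
\]
The non-coverage probability of the naive interval is
\[
\alpha-P(\theta\notin I,F\le\ell)+P(\theta\notin J,F\le\ell).
\]
By \eqref{ratios}, at the chosen $\lambda$ this is $\alpha\{1+(1-\ta)K+o(1)\}$. This proves
the second limit. The final assertion holds because $\{M_F-M(\Delta)\}/\alpha\to\ta K-1$.
\qed

\section*{Appendix D: Proof of Theorem 4}

We use $N$, $B$, $\pi_j$ and $a_j$ as defined in Appendix B. If $\tau=0$ then
$P(\theta\in J\mid F\le\ell)=1-\alpha$. Assume from now on that $\lambda>0$.

\medskip
\noindent{\bf Part 1: proof of (a)}

\smallskip
\noindent Given $N$, the event $\theta\in J$ is independent of $B$. So
$P(\theta\in J\mid B=x)=E(\pi_N\mid B=x)$ for $0<x<1$. By Bayes' theorem,
\begin{equation}\label{post}
P(N=j\mid B=x)\ \propto\ \frac{(\lambda x/2)^j}{j!}\,
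\frac{\Gamma(\nu/2+j)}{\Gamma(s/2+j)} .
\end{equation}
These distributions have a strictly monotone likelihood ratio in $x$, and $\pi_j$ is strictly
increasing. Hence $E(\pi_N\mid B=x)$ is strictly increasing in $x$. As $B$ is a strictly
increasing function of $F$, (a) follows.

\medskip
\noindent{\bf Part 2: proof of (b)}

\smallskip
\noindent We have
\[
P(N=j\mid F\le\ell)\ \propto\ \frac{(\lambda\omega/2)^j}{j!}\cdot\frac{a_j}{\omega^j}.
\]
Rescaling the beta integral that defines $a_j$ from $(0,\omega)$ to $(0,1)$ gives
\[
\frac{a_j}{\omega^j}=\omega^{s/2}\,
E\bigg[\Big(\frac{1-\omega B}{1-B}\Big)^{m/2-1}\,\bigg|\,N=j\bigg].
\]
The ratio $(1-\omega B)/(1-B)$ increases with $B$, and $B$ increases stochastically with $j$.
So $a_j/\omega^j$ is nondecreasing in $j$ for $m\ge2$, and is constant for $m=2$. Given
$F\le\ell$, therefore, $N$ is stochastically at least as large as a Poisson variable $N'$ with
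mean $\lambda\omega/2$, and has the same distribution as $N'$ when $m=2$. Thus
\[
P(\theta\in J\mid F\le\ell)\ge E\,\pi_{N'}
=\Pi\big(\Delta^2\psi^2/\omega,\ \lambda\omega/\nu\big),
\]
with equality when $m=2$. Hence $M_A\ge M(\Delta/\sqrt\omega)$, with equality when $m=2$.
If $\Delta\le\sqrt\omega$ then this lower bound is $1-\alpha$, and it is attained at $\tau=0$.

It remains to treat $\Delta\ge t\sqrt\omega$. Let $r_j=P(m+N'=j)/P(N=j\mid B=\omega)$. Then
$r_j=0$ for $j<m$. For $j\ge m$, \eqref{post} gives
\[
\frac{r_{j+1}}{r_j}=\frac{(j+1)(s/2+j)}{(j+1-m)(\nu/2+j)}\ge1,
\]
since the numerator exceeds the denominator by $m(\nu+j-1)/2$. So, given $B=\omega$, the
variable $N$ is stochastically no larger than $m+N'$. By (a),
\[
P(\theta\in J\mid F\le\ell)\le E(\pi_N\mid B=\omega)\le E\,\pi_{m+N'}
=P(Z^2\le t^2V'/\nu),
\]
where $V'\sim\chi^2_{\nu+2m}(\lambda\omega)$ is independent of $Z$. Take $\psi=1$ and let
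$\lambda\to\infty$. Apply \eqref{limit} and the sentence following it, with
$k=\Delta^2/\omega$ and $\eta=\lambda\omega/\nu$. The last probability tends to $1/2$ if
$\Delta=t\sqrt\omega$ and to $0$ if $\Delta>t\sqrt\omega$. By Theorem 1, these limits equal
$M(\Delta/\sqrt\omega)$. \qed

\section*{References}

\rf Amos, D.E.: Computation of modified Bessel functions and their ratios.
Mathematics of Computation 28, 239--251 (1974)

\rf Chin, S.F., Storkson, J.M., Albright, K.J., Cook, M.E., Pariza, M.W.: Conjugated linoleic
acid is a growth factor for rats as shown by enhanced weight gain and improved feed efficiency.
Journal of Nutrition 124, 2344--2349 (1994)

\rf Cinelli, C., Hazlett, C.: Making sense of sensitivity: extending omitted variable bias.
Journal of the Royal Statistical Society, Series B 82, 39--67 (2020)

\rf Cochran, W.G.: Sampling Techniques, 3rd ed. Wiley, New York (1977)

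\rf Hosman, C.A., Hansen, B.B., Holland, P.W.: The sensitivity of linear regression
coefficients' confidence limits to the omission of a confounder.
Annals of Applied Statistics 4, 849--870 (2010)

\rf Kabaila, P., Farchione, D.: The coverage probability of confidence intervals in regression
after a preliminary F test. arXiv:1003.2439 (2010)

\rf Kabaila, P., Farchione, D.: The minimum coverage probability of confidence intervals in
regression after a preliminary F test. Journal of Statistical Planning and Inference 142,
956--964 (2012)

\rf Kabaila, P., Giri, K.: Upper bounds on the minimum coverage probability of confidence
intervals in regression after model selection. Australian \& New Zealand Journal of
Statistics 51, 271--287 (2009)

\rf Kabaila, P., Kuveke, R.E.H.: The large sample coverage probability of confidence intervals
in general regression models after a preliminary hypothesis test. arXiv:1709.08293 (2017)

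\rf Kabaila, P., Leeb, H.: On the large-sample minimal coverage probability of confidence
intervals after model selection. Journal of the American Statistical Association 101,
619--629 (2006)

\rf Kabaila, P., Mainzer, R.: Two sources of poor coverage of confidence intervals after model
selection. arXiv:1711.01739 (2017)

\rf Rogosa, D.: Comparing nonparallel regression lines. Psychological Bulletin 88,
307--321 (1980)

\rf Segura, J.: Bounds for ratios of modified Bessel functions and associated Tur\'an-type
inequalities. Journal of Mathematical Analysis and Applications 374, 516--528 (2011)

\rf Senn, S.J.: Covariate imbalance and random allocation in clinical trials.
Statistics in Medicine 8, 467--475 (1989)

\rf \v{S}id\'ak, Z.: Rectangular confidence regions for the means of multivariate normal
distributions. Journal of the American Statistical Association 62, 626--633 (1967)

\end{document}
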